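# Loss-Minimizing Energy Storage Occupies a Cantor Set Under Fractional Gaussian Load Fluctuations

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how much of a distribution network is occupied by the loss-minimizing placement of energy storage. On a continuous tree with linearized power flow, Tang and Low showed that a common load shape makes storage fill whole subtrees. We add a nondegenerate Gaussian load fluctuation that is continuously differentiable in time and is fractional noise of Hurst index $H\in(0,1)$ in space; $H=1/2$ describes independent loads. We prove that, almost surely and for every positive budget, the optimal placement of ideal storage is unique and is supported on a Cantor set of Hausdorff dimension exactly $H$, however small the fluctuation. The same holds for every bounded convex storage model when the budget binds, and one set of dimension $H$ contains all these supports. A discretization with $n$ buses, a fixed budget and a fixed number of periods uses $n^{H+o(1)}$ sites with high probability. For two periods and i.i.d. exponential load swings, sites open according to a Poisson process in the budget on every radial or meshed resistive network.

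*Index Terms*—Energy storage, distribution networks, fractional Brownian motion, Hausdorff dimension

## I. INTRODUCTION

A planner with a storage budget must decide where to install it, and hence at how many sites. Several works describe the structure of this decision. For instance, [1] identifies generator buses that never need storage; [2] bounds the marginal value of storage by the total variation of the nodal price; [3] observes numerically that a few sites can suffice under renewable fluctuations; and [4] studies how controllable nodes reduce losses under random injections. Tang and Low [5] model a radial network as a continuous tree. They prove that if all loads share one shape, storage is placed at almost every point downstream of a threshold. They also report that the pattern depends on how the loads are correlated in space, and suggest studying other correlation structures.

This paper asks how the *size* of the set of storage sites depends on that correlation. Suppose that the total load on a stretch of length $\ell$ fluctuates by an amount of order $\ell^H$. Independent loads give $H=1/2$, and perfectly correlated loads give $H=1$. For Gaussian fluctuations, we show that $H$ is exactly the dimension of the set of sites.

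The results come in two groups. The first, formulated in Section II and stated in Section III, keeps the linearized loss, continuous time, ideal storage and perfect load information of [5]. We perturb the loads by nondegenerate fractional Gaussian noise with $0<H<1$. The optimal placement is then a singular measure without atoms, and its support has dimension $H$. This remains true under a binding budget for bounded convex storage models, which allow power limits and conversion losses.

The second group, in Section IV, concerns ideal storage on finite networks with finitely many periods. We bound the number of sites from below for arbitrary loads and from above for Gaussian loads. We also find its exact distribution for two periods with i.i.d. exponential load swings. None of these three statements depends on the topology.

The closest mathematical work concerns the inviscid Burgers equation. The points where integrated fractional Brownian motion, plus a parabola, touches its convex minorant form a set of dimension $H$. Sinai [6] proved this for $H=1/2$, and it was conjectured in general in [7]. Handa [8] proved the lower bound and Molchan [9] the upper bound. With two periods and a uniform line, storage placement is locally a problem of this scalar kind.

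In continuous time, each device chooses its schedule from an infinite-dimensional set, and the choice depends on the entire load field. We therefore need an upper bound that holds simultaneously for an infinite-dimensional family of projections of the load, and for approximate as well as exact contact. Lemma 5 provides this extension of Molchan's bound, and Lemma 4 reduces the storage problem to it. Section V concludes, and the appendices contain all proofs.

## II. PROBLEM FORMULATION

### A. Continuous Trees

Following [5], the network $\mathcal N$ consists of finitely many compact intervals, called *segments*, joined at their endpoints into a tree. The root $0$ is the substation. We write $x\le y$ if $x$ lies on the path $[0,y]$. The coordinate on each segment increases away from the root. An *arc* is a compact subinterval of a segment, and a point is *interior* if it is not an endpoint of a segment.

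The loss weight $w(x)$ is the resistance per unit length divided by the nominal squared voltage. It is continuous on each segment, with $0<w_{\min}\le w\le w_{\max}$.

Time runs over the circle $\mathbb T=\mathbb R/\mathbb Z$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb T)$, and $C^1$ means $C^1(\mathbb T)$. We put $(P,P')_w=\int_{\mathcal N}w\langle P,P'\rangle\,dx$ and write $\dim$ for Hausdorff dimension.

### B. Load Profiles

Let $Y_k(s)\in C^1$ be the total background injection on the first $s$ units of length of segment $k$. We assume
$$Y_k=\bar Y_k+X_k .$$
The term $\bar Y_k$ is a deterministic Lipschitz map into $C^1$ with $\bar Y_k(0)=0$. The common-shape loads of [5] are of this kind. The $X_k$ are independent centered Gaussian processes with continuous paths in $C^1$ and covariance
$$\mathbb E[X_k(s,t)X_k(s',t')]=R(s,s')\,\mathbb E[G_k(t)G_k(t')],$$
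$$R(s,s')=\tfrac12\big(|s|^{2H}+|s'|^{2H}-|s-s'|^{2H}\big).$$
Here $H\in(0,1)$, and $G_k$ is a centered Gaussian element of $C^1$. Thus the fluctuation on a stretch of length $\ell$ has the law of $\ell^HG_k$.

Let $\mathcal A$ be the space of functionals on $C^1$ of the form
$$a(f)=\langle g_0,f\rangle+\langle g_1,\dot f\rangle,\qquad g_0,g_1\in L^2(\mathbb T).$$
We assume *nondegeneracy*: $\operatorname{Var}a(G_k)>0$ for every nonzero $a\in\mathcal A$. A Fourier series with independent Gaussian coefficients qualifies if their standard deviations are positive and decay fast enough. The amplitude of $G_k$ may be arbitrarily small.

Let $W(x)\in C^1$ be the total background injection downstream of $x$. It satisfies Kirchhoff's law at branch points and vanishes at leaves, and $W+Y_k$ is constant along segment $k$. By Kolmogorov's continuity theorem, $W$ is almost surely $\gamma$-Hölder on each segment for every $\gamma<H$. The planner knows $W$.

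### C. Storage Models

A *placement* is a nonnegative Borel measure $B$ on $\mathcal N$ with $B(\mathcal N)\le B_{\rm tot}$. A *plan* is a placement together with schedules for its devices. We denote by $U(x)$ the power drawn by storage downstream of $x$.

*Ideal storage.* The schedule is a Borel function $b(y,t)\in[0,1]$, the fraction of capacity that is filled. We set
$$S(x,t)=\int_{y\ge x}b(y,t)\,B(dy),\qquad U=\partial_tS,\tag{1}$$
and require the distributional derivative $U$ to lie in $L^2(\mathcal N\times\mathbb T)$. This is the model of [5], except that $B$ need not have a density.

*Bounded convex storage.* A closed bounded convex set $K\subset L^2(\mathbb T)$ with $0\in K$ lists the power profiles available to one unit of capacity. The schedule is a Borel map $u:\mathcal N\to K$, and
$$U(x)=\int_{y\ge x}u(y)\,B(dy).\tag{2}$$
The usual linear battery model with a power rating, conversion losses and self-discharge is an example.

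### D. Optimal Placement

The linearized line flow is $P=W-U$, and the placement problem is
$$\min_{\text{plans}}\ \int_{\mathcal N}w(x)\,\|W(x)-U(x)\|^2\,dx.\tag{3}$$
A budget $B_{\rm tot}>0$ is *binding* if some larger budget gives a strictly smaller loss.

### E. Marginal Value of Storage

A flow $P$ determines the price $\pi(y)=\int_{[0,y]}wP\,dx$. Withdrawing power at $(y,t)$ reduces the loss at the rate $2\pi(y,t)$. We measure the marginal value of storage at $y$ by the most that a unit device can earn against this price.

For bounded convex storage this is $\Lambda(y)=\max_{v\in K}\langle\pi(y),v\rangle$. For ideal storage, provided $\partial_tP\in L^2$, it is
$$\Lambda(y)=\frac12\int_{\mathbb T}|q(y,t)|\,dt,\qquad q(y,t)=\int_{[0,y]}w(x)\,\partial_tP(x,t)\,dx .$$
For the optimal flow we write
$$\nu=\max_{\mathcal N}\Lambda,\qquad \Gamma=\{y:\Lambda(y)=\nu\}.$$

## III. MAIN RESULTS FOR RADIAL NETWORKS

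The assumptions of Section II are in force throughout this section. A *Cantor set* is a nonempty, compact, totally disconnected set without isolated points.

### A. Dimension of the Optimal Placement

**Theorem 1.** *With probability one, the following hold for ideal storage and every $B_{\rm tot}>0$.*

1) *The optimal placement $B^*$ exists, is unique and exhausts the budget.*
2) *$B^*$ vanishes on every Borel set of dimension less than $H$. In particular, it has no atoms.*
3) *The support of $B^*$ is a Cantor set, and every open set $O$ that meets it satisfies*
$$\dim(O\cap\operatorname{supp}B^*)=H.$$
4) *The set $\Gamma$ contains $\operatorname{supp}B^*$ and also has dimension $H$.*

Under a common load shape, storage is spread over whole subtrees and the marginal value is constant on them [5]. Theorem 1 shows that both properties fail under an arbitrarily small fluctuation. Every stretch of line contains a stretch without storage, and the sites have total length zero. For independent loads their dimension is $1/2$.

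The mechanism is roughly as follows. Equalizing the marginal value over an interval would require storage to cancel one component of the fluctuating flow. Neighboring devices charge and discharge in step, so their contribution to that component is monotone in $x$. A monotone function can follow a fractional Brownian path only on a thin set.

Allowing singular placements does not change the optimal value of (3): placements with densities have the same infimum, but do not attain it. Also, if the budget is binding for the mean loads, then $B^*$ converges weakly to their optimal placement as the fluctuation is scaled to zero. Both facts are proved at the end of Appendix A. The theorem is therefore compatible with the simulations in [5], where the number of buses is fixed and the deviations are smaller than the common shape.

### B. Other Storage Technologies

**Theorem 2.** *There is a set $Z\subset\mathcal N$, determined by $W$ and $w$ alone, such that the following hold with probability one.*

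1) *$\dim Z=H$.*
2) *The conclusions of Theorem 1 hold for every bounded convex storage model and every binding budget.*
3) *In all these cases, and for ideal storage with every positive budget, $\operatorname{supp}B^*\subset\Gamma\subset Z$.*

The loads and the lines thus single out a set of candidate sites before the technology or the budget is chosen. There are uncountably many such choices, and together they still use only a set of dimension $H$.

The set is explicit. For $x$ on a segment, let $\omega(x,r)$ be the supremum of $\|W(s)-W(s')\|_{C^1}$ over points $s,s'$ of that segment within distance $r$ of $x$. Then $Z$ consists of the segment endpoints and of the interior points $x$ with the following property: there is a nonzero $a\in\mathcal A$ such that, for every $\eta>0$,
$$\int_x^y w(s)\,a\big(W(s)-W(x)\big)\,ds\le\eta\,|y-x|\,\omega(x,|y-x|)\tag{4}$$
for all $y$ sufficiently close to $x$. The integral is oriented, and $y$ may lie on either side of $x$.

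## IV. MAIN RESULTS FOR DISCRETE NETWORKS

Consider a connected graph with substation $0$, buses $1,\dots,n$ and line weights $w_{ij}>0$. Let $L$ be its Laplacian with conductances $1/w_{ij}$, after deleting row and column $0$.

Divide $\mathbb T$ into $M\ge2$ equal periods, and let $V$ be the space of mean-zero functions that are constant on each period. Time averages of the loads only add a constant to the loss, so we take injections $p_i\in V$. An ideal device with power profile $v\in V$ needs the capacity
$$\operatorname{cap}(v)=\max_{t_1,t_2}\int_{t_1}^{t_2}v\,dt,$$
which is a norm on $V$. For $B_{\rm tot}>0$, the problem is
$$\min_{u\in V^n}\ \sum_{i,j}(L^{-1})_{ij}\langle p_i-u_i,p_j-u_j\rangle\quad\text{s.t.}\quad\sum_i\operatorname{cap}(u_i)\le B_{\rm tot}.\tag{5}$$
On a tree this is the discrete form of (3). On a meshed graph the objective is the loss of the resistive flow. The minimizer $u^*$ is unique, and we let $N$ be the number of buses with $u_i^*\ne0$.

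### A. Number of Sites

**Theorem 3.**

1) *For arbitrary loads, $\|u_i^*\|\le\|p_i\|$ at every bus. If $B_{\rm tot}\le\sum_i\operatorname{cap}(p_i)$, then*
$$N\ge\frac{2B_{\rm tot}}{\max_i\|p_i\|}.$$
2) *Let $(p_1,\dots,p_n)$ be Gaussian, with any mean and a nonsingular covariance. Suppose that for some $\sigma>0$, the conditional variance of $\langle v,p_i\rangle$ given the other buses is at least $\sigma^2\|v\|^2$ for all $i$ and $v\in V$. Then*
$$\mathbb E N\le1+\frac{MB_{\rm tot}}{\sigma}\sqrt{2\ln(2^Mn)}.$$

The first part says that no device has a larger root-mean-square power than the load at its own bus. The second limits the number of sites in terms of the part of each load that cannot be predicted from the others. For the loads of Section II, the two bounds match up to logarithms.

**Corollary 1.** *Cut every segment of $\mathcal N$ into the same number of equal pieces, giving $n$ pieces in all. Place the injection of each piece, projected onto $V$, at a bus at its downstream end. For fixed $M$ and $B_{\rm tot}$, there are constants $c,C>0$ such that, as $n\to\infty$,*
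$$\mathbb P\big(N\ge cn^H/\sqrt{\ln n}\big)\to1,\qquad \mathbb EN\le Cn^H\sqrt{\ln n}.$$

In this scaling, a feeder with $n$ independent loads uses about $\sqrt n$ sites.

### B. An Exact Law

Let $M=2$. Then $p_i=d_iv_0$, where $v_0\in V$ is a fixed profile with $\operatorname{cap}(v_0)=1$. The swing $|d_i|$ is the capacity that would flatten bus $i$.

**Theorem 4.** *Let the $d_i$ have arbitrary fixed signs, and let the $|d_i|$ be independent exponential variables with mean $\mu$. Almost surely, as the budget grows from zero, buses receive storage one at a time and never lose it. The $n-1$ budget increments between consecutive openings are independent exponential variables with mean $\mu$, and are independent of the opening order. In particular,*
$$N\ \overset{d}{=}\ \min\{n,\ 1+\operatorname{Poisson}(B_{\rm tot}/\mu)\}.$$

Here the network affects which buses are chosen, but has no effect on the law of their number. For a star of identical lines, the theorem reduces to Rényi's representation of exponential order statistics [10].

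## V. CONCLUSION

In the linearized model with nondegenerate fractional Gaussian loads, the exponent that governs the aggregation of load fluctuations is also the dimension of the optimal set of storage sites. It is the same for ideal and bounded convex storage and for every binding budget.

We leave the following questions open.

1) Does the dimension remain $H$ under the nonlinear DistFlow equations, or with line limits?
2) What replaces it for heavy-tailed loads, where large consumers survive in the continuum limit?
3) In Corollary 1, does $N/n^H$ converge in distribution?

## APPENDIX A: OPTIMALITY AND REGULARITY

Appendices A and B are deterministic. We assume only that $W$ is $\gamma$-Hölder into $C^1$ on each segment for some $\gamma\in(0,1]$, satisfies Kirchhoff's law and vanishes at leaves. The lemmas cover both storage models.

**Lemma 1.** *An optimal plan exists, and its flow $U$ is unique. For ideal storage, $\partial_tU\in L^2(\mathcal N\times\mathbb T)$. Moreover $(P,U)_w=\nu B_{\rm tot}$, and $\nu>0$ if the budget is binding. If $\nu>0$, every optimal plan exhausts the budget and has $\operatorname{supp}B\subset\Gamma$. It also satisfies*
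$$b=1\text{ on }\{q<0\},\qquad b=0\text{ on }\{q>0\},\qquad B\otimes dt\text{-a.e.}\tag{6}$$
*for ideal storage, and $\langle\pi(y),u(y)\rangle=\nu$ for $B$-a.e. $y$ for bounded convex storage.*

*Proof.* The set $\mathcal U$ of feasible flows is convex. To see that it is closed, let $U_m\to U$ in $L^2$.

For ideal storage, pass to a subsequence along which $B_m$ and $b_m(y,t)B_m(dy)dt$ converge weakly. If $B$ is the first limit, the second is dominated by $B\otimes dt$, so it has a density $b\in[0,1]$. Testing against $f(x)g(t)$, with $f$ bounded and $g$ smooth, gives (1), because $y\mapsto\int_{[0,y]}f$ is continuous.

For bounded convex storage, push $B_m$ forward by $y\mapsto(y,u_m(y))$ to $\mathcal N\times K$. This space is compact and metrizable when $K$ has the weak topology. Take a weak limit, let $B$ be its first marginal, and let $u(y)\in K$ be the conditional mean of its second coordinate. The same test functions give (2).

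Hence the optimal $U$ is the projection of $W$ onto $\mathcal U$. It is characterized by $(P,U)_w=\sup_{U'\in\mathcal U}(P,U')_w$.

For ideal storage, $\mathcal U$ is invariant under the time shifts $\tau_h$. Projections are nonexpansive, so
$$\|\tau_hU-U\|_w\le\|\tau_hW-W\|_w=O(|h|).$$
Thus $\partial_tU\in L^2$.

Now let $P'$ be any square-integrable flow, with $\partial_tP'\in L^2$ in the ideal case. Let $\pi',q',\Lambda'$ be the associated quantities; $\Lambda'$ is continuous and nonnegative. For any plan, Fubini's theorem writes $(P',U')_w$ as $-\iint q'b'\,dt\,dB'$ or as $\int\langle\pi',u'\rangle\,dB'$. Since $q'(y,\cdot)$ has mean zero, both expressions are at most $\int\Lambda'\,dB'$. Placing the whole budget at a maximizer of $\Lambda'$, with nearly optimal schedules, shows that
$$\sup_{U'\in\mathcal U}(P',U')_w=B_{\rm tot}\max\Lambda'.\tag{7}$$
Taking $P'=P$ gives $(P,U)_w=\nu B_{\rm tot}$. If $\nu>0$, the stated properties are the conditions for equality in the bounds above. If $\nu=0$, the same $U$ satisfies the optimality condition for every larger budget, so the budget is not binding. ∎

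**Lemma 2.** *If $\nu>0$, then $U$ is $\gamma$-Hölder into $L^2(\mathbb T)$ on each segment, and no optimal placement has an atom.*

*Proof.* Fix an arc $I$, and let a bar denote the $w$-weighted mean over $I$. Let $P'$ equal $\bar P$ on $I$ and $P$ elsewhere. Then $\pi'=\pi$ outside $I$, while on $I$ the price $\pi'$ is a convex combination of the endpoint values of $\pi$. Marginal value is a convex function of price, so $\max\Lambda'\le\nu$.

By (7), $(P',U)_w\le(P,U)_w$. Equivalently, $\int_Iw\langle P-\bar P,U-\bar U\rangle\ge0$. Substituting $P=W-U$ and using the Cauchy–Schwarz inequality gives
$$\int_Iw\|U-\bar U\|^2\le\int_Iw\|W-\bar W\|^2\le C|I|^{1+2\gamma}.$$
Campanato's criterion [11] states that such a bound on all subintervals yields a $\gamma$-Hölder version. Its proof applies unchanged to Hilbert-valued functions.

Suppose $B\{z\}>0$. Then $z\ne0$, because $\Lambda(0)=0$. Let $z^-$ denote the limit from upstream and $z^+$ the limits along the downstream directions, of which a leaf has none. By (1) or (2),
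$$U(z^-)-\sum U(z^+)=B\{z\}\,v,$$
where $v=\partial_tb(z,\cdot)$ or $v=u(z)$. In particular $v\in L^2(\mathbb T)$.

The function $y\mapsto\langle\pi(y),v\rangle$ is at most $\nu$, and it equals $\nu$ at $z$ by Lemma 1. Its one-sided derivatives give $\langle P(z^-),v\rangle\ge0\ge\langle P(z^+),v\rangle$. Kirchhoff's law for $W$ now yields
$$0\le\Big\langle P(z^-)-\sum P(z^+),v\Big\rangle=-B\{z\}\|v\|^2.$$
So $v=0$, which contradicts $\langle\pi(z),v\rangle=\nu>0$. ∎

Since there are no atoms, the Hölder version of $U$ agrees with (1) or (2) at every interior point.

**Lemma 3.** *If $\nu>0$, the optimal placement $B$ is unique. Every interior point $x\in\Gamma$ has a neighborhood on which $B[y,y']\le C_x|y'-y|^\gamma$.*

*Proof for ideal storage.* For almost every $t$, the function $q(\cdot,t)$ is continuous. For an arc $I$, let
$$T_I^\pm=\{t:\ \pm q(y,t)>0\text{ for all }y\in I\}.$$
For interior points $y<y'$ in $I$, put $D=S(y,\cdot)-S(y',\cdot)$. Then $0\le D\le B[y,y']$ and $\dot D=U(y)-U(y')$. By (6),
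$$D=0\ \text{ a.e. on }T_I^+,\qquad D=B[y,y']\ \text{ a.e. on }T_I^-.\tag{8}$$

The function $q(x,\cdot)$ is nonzero and has mean zero. Hence both sets $T_I^\pm$ have positive measure when $I$ is a short arc around $x$. For such $I$, the mass $B[y,y']$ equals the oscillation of a primitive of $U(y)-U(y')$. It is therefore determined by $U$ and is at most $\|U(y)-U(y')\|$. Lemma 2 gives the bound. Uniqueness follows because $B$ is carried by the interior points of $\Gamma$.

*Proof for bounded convex storage.* Let $e$ be the element of least norm in
$$F=\{v\in K:\langle\pi(x),v\rangle=\nu\}.$$
Then $e\ne0$, and $\langle e,v\rangle\ge\|e\|^2$ for all $v\in F$. If $y_m\to x$ and $v_m\in K$ satisfy $\langle\pi(y_m),v_m\rangle=\nu$, every weak limit point of $(v_m)$ lies in $F$. By Lemma 1, it follows that $\langle e,u(y)\rangle\ge\|e\|^2/2$ for $B$-a.e. $y$ near $x$. Thus, for $y<y'$ near $x$,
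$$\langle e,U(y)-U(y')\rangle\ge\tfrac12\|e\|^2B[y,y'].\tag{9}$$
Lemma 2 gives the bound. Finally, $U$ determines the vector measure $u(y)B(dy)$, and $B(dy)=\nu^{-1}\langle\pi(y),u(y)\rangle B(dy)$. ∎

We can now justify the two facts stated after Theorem 1.

First, consider ideal plans in which $B$ has a bounded density and $\partial_tb$ is bounded. Their flows form a convex shift-invariant set. This set also satisfies (7), since a device can be spread over a short arc. The projection of $W$ onto its closure therefore satisfies the optimality condition in $\mathcal U$, and equals $U$.

Second, as the fluctuation is scaled to zero, the optimal flows converge by nonexpansiveness. The compactness argument in Lemma 1 shows that every weak limit of the placements is optimal for the mean loads. Lemma 3 shows that this limit is unique.

## APPENDIX B: REDUCTION TO THE CANDIDATE SET

**Lemma 4.** *If $\nu>0$, then $\Gamma\subset Z$.*

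Fix an interior point $x\in\Gamma$, and work on its segment.

*Proof for bounded convex storage.* Take $e$ from the proof of Lemma 3. The continuously differentiable function $\langle e,\pi(\cdot)\rangle$ has a maximum at $x$, so $\langle e,P(x)\rangle=0$. Therefore
$$0\ge\langle e,\pi(y)-\pi(x)\rangle=\int_x^yw\langle e,W(s)-W(x)\rangle\,ds+\int_x^yw\langle e,U(x)-U(s)\rangle\,ds.$$
By (9), the last integral is nonnegative for $y$ near $x$ on either side. Hence (4) holds with $a=\langle e,\cdot\rangle$.

*Proof for ideal storage.* Here the schedules are not bounded in $L^2$, so we argue at each time separately.

We first claim that, for almost every $t$, the function $\partial_tU(\cdot,t)$ is a.e. constant on each interval where $q(\cdot,t)\ne0$. Fix an arc $I$ with rational endpoints. For almost every pair $y<y'$ in $I$, the function $D$ in (8) has two derivatives in $L^2$. The derivative of an absolutely continuous function vanishes a.e. on each of its level sets. Applying this twice gives $\ddot D=0$ a.e. on $T_I^+\cup T_I^-$. Since $\ddot D=\partial_tU(y)-\partial_tU(y')$, Fubini's theorem and a countable union over $I$ prove the claim.

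Take such a $t$ with $q(x,t)\ne0$. Let $\theta(t)=\operatorname{sgn}q(x,t)$, and let $c(t)$ be the constant value of $\partial_tU(\cdot,t)$ near $x$. On the whole segment, define
$$g_t(s)=\theta(t)\big(\partial_tW(s,t)-c(t)\big),\qquad f_t(y)=|q(x,t)|+\int_x^yw\,g_t\,ds.$$
Then $f_t=|q(\cdot,t)|$ from $x$ up to the first zero of $q(\cdot,t)$ on either side.

Let $T_y$ be the set of these times for which $q(\cdot,t)$ has a zero between $x$ and $y$. By continuity of $q(\cdot,t)$, we have $|T_y|\to0$ as $y\to x$. Abbreviate $\omega=\omega(x,|y-x|)$.

Suppose $t\in T_y$ and $y>x$, and let $s_0$ be the first zero. Since $f_t(s_0)=0<f_t(x)$, the function $g_t$ is negative somewhere in $[x,s_0]$. Hence $g_t\le\omega$ on $[x,y]$, and
$$f_t(y)=\int_{s_0}^yw\,g_t\,ds\le w_{\max}|y-x|\,\omega.$$
For $y<x$, the same reasoning gives $g_t\ge-\omega$ on $[y,x]$ and the same bound on $f_t(y)$.

Put $\kappa(t)=g_t(x)$, and set $\theta=\kappa=0$ where $q(x,t)=0$. We have shown that, for almost every $t$,
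$$\kappa(t)\int_x^yw\,ds+\int_x^yw\,\theta(t)\,\partial_t\big(W(s,t)-W(x,t)\big)\,ds\le|q(y,t)|-|q(x,t)|+w_{\max}|y-x|\,\omega\,\mathbf 1_{T_y}(t).$$
Using one $y$ on each side of $x$ shows that $\kappa$ is integrable.

Now integrate over $t$, use $\Lambda(y)\le\Lambda(x)$, and write $a(f)=\langle\theta,\dot f\rangle$. This gives
$$\Big(\int_{\mathbb T}\kappa\Big)\int_x^yw\,ds+\int_x^yw\,a\big(W(s)-W(x)\big)\,ds\le w_{\max}|T_y|\,|y-x|\,\omega.$$
The second term and the right side are $o(|y-x|)$. Letting $y\to x$ from both sides forces $\int\kappa=0$. Since $|T_y|\to0$, what remains implies (4). Finally, $a\ne0$ because $\theta$ takes both signs on sets of positive measure. ∎

## APPENDIX C: DIMENSION OF THE CANDIDATE SET

We use two standard Gaussian facts [12].

*Concentration.* If $F$ is the almost surely finite supremum of a separable centered Gaussian family with variances at most $v$, then $\mathbb P(F>\mathbb EF+r)\le e^{-r^2/(2v)}$.

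*Change of measure.* Let $\xi$ have the increments of a standard fractional Brownian motion plus a deterministic function. Let $\phi:\mathbb R\to\mathbb R$ be smooth, with $\phi'$ integrable and
$$\|\phi\|_H^2:=c_H\int_{\mathbb R}|\lambda|^{2H-1}|\widehat{\phi'}(\lambda)|^2\,d\lambda<\infty .$$
For a suitable constant $c_H$, this is the squared Cameron–Martin norm. Let $\mathcal F$ be a measurable set of paths that is invariant under adding constants. The Cameron–Martin formula and Hölder's inequality give
$$\mathbb P(\xi-\phi\in\mathcal F)\le e^{\|\phi\|_H^2/(2\delta)}\,\mathbb P(\xi\in\mathcal F)^{1-\delta},\qquad0<\delta<1.\tag{10}$$

Removing drifts in this way is a familiar tool for one-sided exit problems [13]. Counting the slopes of a convex hull, as in Step 1 below, is in the spirit of [9].

**Lemma 5.** *Almost surely, $\dim Z\le H$.*

*Proof.* Fix a segment and drop its index. Fix $\delta\in(0,1/2)$. The constants $C$ and $C_1$ below depend only on $H$, $w$, the law of $G$ and the Lipschitz constant of $\bar Y$.

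The space $\mathcal A$ is separable in the dual norm of $C^1$. Choose a countable dense subset $\mathcal A_0$ of $\{a\in\mathcal A:\operatorname{Var}a(G)=1\}$. For $a\in\mathcal A_0$, the process $\xi=a(W)$ has the increments of a standard fractional Brownian motion plus a deterministic Lipschitz function.

Let $J$ be an arc with rational endpoints and length at most one. Let $Z_\delta(J,a)$ be the set of $x$ in the middle third of $J$ such that
$$\int_x^yw\,(\xi(s)-\xi(x))\,ds\le\delta^2|y-x|\,\omega(x,|y-x|)\quad\text{for all }y\in J.\tag{11}$$
By nondegeneracy, the functional in (4) can be normalized and then approximated from $\mathcal A_0$. So these countably many sets cover the interior points of $Z$ on the segment. It suffices to prove that each has dimension at most $H+C\delta$ almost surely, and then to let $\delta\to0$ along a sequence.

Let $n$ be large, $\ell_j=2^{-j}$ for $0\le j\le n$, and $\epsilon=\ell_n$. Let $z$ range over the multiples of $\epsilon$ within distance $\epsilon$ of the middle third of $J$. There are at most $1/\epsilon$ of them. Let $A_z$ be the event that $Z_\delta(J,a)$ meets $[z-\epsilon,z+\epsilon]$.

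*Step 1: An event that can occur at only a few grid points.* For continuous $g:J\to\mathbb R$ and $c\in\mathbb R$, let $\Psi_{g,c}$ be a primitive of $w(g-c)$. Call $c$ *localized at $z$* if every maximizer of $\Psi_{g,c}$ on $J$ lies in $(z-4\epsilon,z+4\epsilon)$. Let $\mathcal F_z$ be the set of $g$ for which these values of $c$ have Lebesgue measure at least $\delta^2\epsilon^H/w_{\max}$. This set is invariant under adding constants.

A localized value belongs to $g(J)$, because its maximizers are interior to $J$. Each value is localized at no more than eight grid points. The oscillation of $\xi$ on $J$ has finite mean, so
$$\sum_z\mathbb P(\xi\in\mathcal F_z)\le C_0\epsilon^{-H},\tag{12}$$
where $C_0$ may depend on $\delta,a,J$ but not on $n$.

*Step 2: Oscillations across scales.* Put $m_j=\ell_j^{-H}\omega(z,10\ell_j)$. We claim that
$$\mathbb P\Big(\sum_{j=0}^n(m_j+1)^2>C_1n\Big)\le\epsilon.\tag{13}$$
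We have $m_j\le C+2F_j$, where
$$F_j=\ell_j^{-H}\sup_{|s|\le10\ell_j}\|X(z+s)-X(z)\|_{C^1}$$
and $z+s$ stays in the segment. The moment bound in Kolmogorov's continuity theorem gives $\mathbb EF_j^2\le C$. Hence $F=(\sum_jF_j^2)^{1/2}$ satisfies $\mathbb EF\le C\sqrt n$.

The variable $F$ is the supremum of the Gaussian sums
$$\sum_jc_j\ell_j^{-H}a_j\big(X(z+s_j)-X(z)\big)$$
over $\sum c_j^2\le1$, $|s_j|\le10\ell_j$, and functionals $a_j$ of dual norm at most one. For $i\le j$,
$$|R(s_i,s_j)|\le C\big(\ell_j^{2H}+\ell_i^{2H-1}\ell_j\big).$$
This follows from subadditivity of $|s|^{2H}$ when $H\le1/2$, and from the mean value theorem otherwise. Each sum therefore has variance at most
$$C\sum_{i,j}|c_ic_j|\,2^{-\min(H,1-H)|i-j|}\le C.$$
Gaussian concentration proves (13).

*Step 3: A shift that turns $A_z$ into $\mathcal F_z$.* For a vector $k=(k_0,\dots,k_n)$ of nonnegative integers, define the increasing function
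$$\phi_k(s)=\frac{20\delta}{w_{\min}}\sum_{j=0}^n(k_j+1)\,\ell_j^H\arctan\frac{s-z}{\ell_j}.$$
We claim that on $A_z$, the choice $k_j=\lfloor\delta(m_j+1)\rfloor$ gives $g:=\xi-\phi_k\in\mathcal F_z$.

Take $x\in Z_\delta(J,a)$ with $|x-z|\le\epsilon$, and any $c$ with $|c-g(x)|\le\delta^2\epsilon^H/w_{\max}$. For $y\in J$ with $|y-z|\ge4\epsilon$, choose $j$ such that $4\ell_j\le|y-z|\le8\ell_j$. Then $|y-x|\le9\ell_j$ and $\omega(x,|y-x|)\le m_j\ell_j^H$.

Between $x$ and $y$ lies an interval of length $2\ell_j$ on which $|s-z|\ge2\ell_j$, whereas $|x-z|\le\ell_j$. Since $\arctan2-\arctan1>1/4$ and every term of $\phi_k$ is increasing,
$$\int_x^yw\,(\phi_k(s)-\phi_k(x))\,ds\ge10\delta(k_j+1)\ell_j^{1+H}.$$
Together with (11), this gives
$$\Psi_{g,c}(y)-\Psi_{g,c}(x)\le\big[9\delta^2(m_j+1)-10\delta(k_j+1)\big]\ell_j^{1+H}<0.$$
So every such $c$ is localized at $z$, which proves the claim.

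*Step 4: The cost of the shift.* The vector $k$ in Step 3 is random, so we take a union bound over its possible values. Outside the event in (13), it lies in the deterministic set
$$\mathcal K=\Big\{k:\sum_jk_j^2\le C_1\delta^2n\Big\}.$$
Since $k_j\le k_j^2$,
$$|\mathcal K|\le e^{C_1\delta n}\Big(\sum_{i\ge0}e^{-i/\delta}\Big)^{n+1}\le e^{C_1\delta n}(1+\delta)^{n+1}\le e^{C\delta n}.$$

The derivative of $\arctan(s/\ell)$ has a Fourier transform equal to an absolute constant times $e^{-\ell|\lambda|}$. For $k\in\mathcal K$ it follows that
$$\|\phi_k\|_H^2=C\delta^2\sum_{i,j}(k_i+1)(k_j+1)\frac{(\ell_i\ell_j)^H}{(\ell_i+\ell_j)^{2H}}\le C\delta^2\sum_j(k_j+1)^2\le C\delta^2n,$$
because the fraction is at most $2^{-H|i-j|}$. Applying (10) to each $k\in\mathcal K$ yields
$$\mathbb P(A_z)\le\epsilon+\epsilon^{-C\delta}\,\mathbb P(\xi\in\mathcal F_z)^{1-\delta}.$$
By Hölder's inequality and (12),
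$$\sum_z\mathbb P(A_z)\le1+\epsilon^{-C\delta-\delta}(C_0\epsilon^{-H})^{1-\delta}.$$
Markov's inequality and the Borel–Cantelli lemma now show that, almost surely, $Z_\delta(J,a)$ has upper box dimension at most $H+C\delta$. This also bounds its Hausdorff dimension. ∎

*Proof of Theorems 1 and 2.* Let $\psi$ be a fixed nonzero smooth function on $\mathbb T$ with mean zero. With probability one:

- $W$ is $\gamma$-Hölder on each segment for every $\gamma<H$;
- $\dim Z\le H$;
- $\langle\psi,W\rangle$ has unbounded variation on each segment.

The last property holds because fractional Brownian paths have unbounded variation. This event does not involve the budget or the storage model, and we work on it.

For ideal storage, suppose $\nu=0$. Then $\partial_tP=0$, so
$$\langle\psi,W\rangle=\langle\psi,U\rangle=-\langle\dot\psi,S\rangle$$
almost everywhere. The left side is continuous on each segment and the right side has bounded variation, which is a contradiction. Thus $\nu>0$ for every positive budget. For bounded convex storage, $\nu>0$ for every binding budget by Lemma 1.

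Lemmas 1–3 give existence, uniqueness, exhaustion of the budget and absence of atoms. Countably many of the neighborhoods in Lemma 3 carry $B^*$. Hence $B^*$ vanishes on every Borel set of dimension less than $\gamma$, for each $\gamma<H$.

An open set $O$ that meets the support has positive mass, so $\dim(O\cap\operatorname{supp}B^*)\ge H$. By Lemmas 1 and 4,
$$O\cap\operatorname{supp}B^*\subset\Gamma\subset Z,$$
so all three sets have dimension $H$. The support has no isolated points because $B^*$ has no atoms. It contains no interval because $H<1$. It is therefore a Cantor set. ∎

## APPENDIX D: PROOFS FOR DISCRETE NETWORKS

Put $\pi=L^{-1}(p-u^*)$ and $\pi_0=0$. Optimality in (5) means that $u^*$ maximizes $\sum_i\langle\pi_i,u_i\rangle$ over the feasible set.

*Proof of Theorem 3.* 1) Moving the device at bus $i$ to bus $j$ preserves feasibility, and so does removing it. Hence $\langle\pi_i-\pi_j,u_i^*\rangle\ge0$ for every $j$, including $j=0$. Summing over the neighbors of $i$ with weights $1/w_{ij}$ gives $\langle p_i-u_i^*,u_i^*\rangle\ge0$. Therefore $\|u_i^*\|\le\|p_i\|$.

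If the budget is not exhausted, then $u^*$ is the unconstrained minimizer $p$, so $\sum_i\operatorname{cap}(p_i)<B_{\rm tot}$. Otherwise, $\operatorname{cap}(v)\le\|v\|/2$ gives $B_{\rm tot}\le N\max_i\|p_i\|/2$.

2) We use the degrees-of-freedom argument from constrained regression [14], [15]. The map $p\mapsto u^*$ is the projection onto a polytope in the inner product defined by the loss. It is Lipschitz. Near almost every $p$, it is the projection onto the affine hull of the face that contains $u^*$ in its relative interior. Its divergence there is the dimension of that face.

If $\sum_i\lambda_i\operatorname{cap}(u_i^*)=0$, small moves of $u^*$ in both directions along $(\lambda_iu_i^*)_i$ are feasible. So the face has dimension at least $N-1$.

Let $\Sigma$ be the covariance of $p$, and let $\rho=\Sigma^{-1}(p-\mathbb Ep)$. Gaussian integration by parts gives
$$\mathbb EN-1\le\mathbb E\operatorname{div}u^*=\mathbb E\sum_i\langle u_i^*,\rho_i\rangle\le B_{\rm tot}\,\mathbb E\max_i\max_{\operatorname{cap}(v)\le1}\langle v,\rho_i\rangle.$$
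The unit ball of $\operatorname{cap}$ is the convex hull of the profiles whose state of charge is $0$ or $1$ at each period boundary. There are at most $2^M$ of these, and each has $\|v\|\le M$.

The covariance of $\rho_i$ is the block $(\Sigma^{-1})_{ii}$, which is the inverse of the conditional covariance of $p_i$. The maximum above is thus over at most $2^Mn$ centered Gaussian variables with standard deviations at most $M/\sigma$. Its mean is at most $(M/\sigma)\sqrt{2\ln(2^Mn)}$. ∎

*Proof of Corollary 1.* Each $p_i$ has mean $O(1/n)$ and Gaussian fluctuation of order $n^{-H}$. A union bound gives $\max_i\|p_i\|\le Cn^{-H}\sqrt{\ln n}$ with probability tending to one. Also $\sum_i\operatorname{cap}(p_i)\to\infty$ almost surely, because fractional Brownian paths are continuous and have unbounded variation. Part 1 of Theorem 3 gives the lower bound.

On each segment, the covariance of the loads is a Kronecker product. One factor is the covariance of fractional Gaussian noise, scaled by a constant times $n^{-2H}$. The other is the nonsingular covariance of the projection of $G_k$ onto $V$.

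The spectral density $f$ of fractional Gaussian noise satisfies $f(\lambda)\ge c|\lambda|^{1-2H}$ on its fundamental interval, so $1/f$ is integrable. Kolmogorov's interpolation formula [16] states that the conditional variance of one term given all the others is a positive constant times $(\int1/f)^{-1}$. It is therefore positive. Conditioning on fewer terms can only increase it, and the segments are independent. Part 2 of Theorem 3 applies with $\sigma=cn^{-H}$. ∎

*Proof of Theorem 4.* Identify $V$ with $\mathbb R$ through $v_0$. The problem is to minimize $(d-u)^{\mathsf T}L^{-1}(d-u)$ subject to $\|u\|_1\le B_{\rm tot}$. Monotonicity of such solution paths under diagonal dominance is known for the lasso [17]. We construct the path explicitly in order to find its law.

Let $s_i$ be the sign of $d_i$, and let $Q$ be the closed orthant with these signs. For a nonempty set $A$ of buses, let $h^A$ equal $s_i$ at each $i\in A$, vanish at the substation, and be harmonic at the other buses. The maximum principle gives $|h^A|\le1$. Consequently $Lh^A$ is a nonzero vector of $Q$ supported in $A$. Put
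$$v^A=Lh^A/\|Lh^A\|_1 .$$

For an ordering $(i_1,\dots,i_n)$ of the buses, let $A_k=\{i_1,\dots,i_k\}$. Call the ordering *regular* if $v^{A_k}_{i_k}\ne0$ for every $k$. In that case the vectors $v^{A_k}$ form a triangular basis.

Every $d\in Q$ can be written as
$$d=\sum_{k=1}^n\tau_kv^{A_k},\qquad\tau_k\ge0,\tag{14}$$
for some regular ordering. To see this, let $A_n$ be the set of all buses, and subtract from $d$ the largest multiple of $v^{A_n}$ that leaves the remainder in $Q$. Some coordinate $i_n$ with $v^{A_n}_{i_n}\ne0$ is then zero. Remove it and repeat.

Suppose all $\tau_k>0$. For a budget $B_{\rm tot}=\tau_1+\dots+\tau_{k-1}+\tau$ with $0<\tau\le\tau_k$, put
$$u=\sum_{j<k}\tau_jv^{A_j}+\tau v^{A_k}.$$
Then $u\in Q$, its support is exactly $A_k$, and $\|u\|_1=B_{\rm tot}$. The price $\pi=L^{-1}(d-u)$ is a nonnegative combination of the $h^{A_j}$ with $j\ge k$. Hence $\pi_i=s_i\|\pi\|_\infty$ on $A_k$, which is the optimality condition.

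So bus $i_k$ has storage exactly when $B_{\rm tot}>\tau_1+\dots+\tau_{k-1}$. In particular, $d$ determines the ordering. The open cones defined by (14) are therefore disjoint, and they cover $Q$ up to a null set.

On each cone the map $\tau\mapsto d$ is linear and $\|d\|_1=\sum_k\tau_k$. The density of $d$ is proportional to $e^{-\|d\|_1/\mu}$. Conditionally on the ordering, the $\tau_k$ are thus independent exponential variables with mean $\mu$. Their partial sums are the first points of a Poisson process of rate $1/\mu$. ∎
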